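# Linear Two-Level Programs of Low Rank and the Number of Equilibria of Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear two-level program a leader anticipates the reaction of a follower who solves a linear program. Tuy, Migdalas and Värbrand restated this problem as a reverse convex program and reduced the search to dimension $r+1$, where $r$ is the rank of the matrix through which the leader acts on the follower. We study how much a small rank saves in the worst case. If the follower has $n$ inequalities, sign constraints included, we solve the problem exactly in polynomial space and in time $\binom nr\beta^{n-r}$, up to a polynomial factor. Here $\beta^2$ is the growth constant of the maximal number of Nash equilibria of a nondegenerate $k\times k$ bimatrix game. Its value is open, but $1.553<\beta<1.612$. Under the strong exponential time hypothesis, no smaller base works for all fixed ranks, while for unrestricted rank the best base is the golden ratio $1.618\ldots$. The gap is much wider when the follower has many more constraints than variables.

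**Key words.** Linear two-level program, reverse convex constraint, dimension reduction, parametric linear programming, bimatrix game, strong exponential time hypothesis.

## 1. Introduction

A linear two-level program is a Stackelberg game with linear costs and constraints. The leader announces $x$, and the follower answers with an optimal solution $y$ of a linear program whose right-hand side depends on $x$. In policy applications the follower is often a large system on which the leader acts through a few instruments, such as quotas. One would like to know how much easier the problem becomes when the instruments are few.

We consider the problem

$$(\mathbf P)\qquad \min\ c_1^Tx+d_1^Ty\quad\text{s.t.}\quad A_1x+B_1y\le g_1,\quad x\ge0,\tag{1}$$

where $y$ solves

$$\mathbf R(x)\qquad \min\{d_2^Ty:\ A_2x+B_2y\le g_2,\ y\ge0\}.\tag{2}$$

Here $x\in R^p$, $y\in R^q$, $g_2\in R^m$, with $m,q\ge1$, and ties are broken in favour of the leader. The data are rational, of encoding length $L$. We put

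$$n=m+q,\qquad r=\operatorname{rank}A_2,$$

and call $r$ the *rank* of the instance. The numbers of leader variables and leader constraints are arbitrary. "Time $T$" will always mean $T$ times a polynomial in $L$.

One group of methods enumerates bases of the follower's problem, either directly [7] or by multiparametric programming [9]. Another branches on the complementarity conditions [5, 10]. The problem is polynomial when $q$ is fixed [8] or $m$ is fixed [14], and Buchheim and Duer [6] recently gave a fixed-parameter algorithm that examines $2^n$ active sets. If only dual feasible bases are examined, the upper bound theorem [17] at once lowers this to $O(\tau^n)$, where $\tau=(1+\sqrt5)/2$. None of these bounds improves when $r$ is small.

The rank was brought in by Tuy, Migdalas and Värbrand [20]. They showed that $(\mathbf P)$ is a linear program with one additional reverse convex constraint, and gave a polyhedral annexation method working in dimension at most $r+1$. Their method finds an $\epsilon$-optimal solution in finitely many steps, with no bound on their number. A polynomial bound cannot be expected, since Sugishita and Carvalho [19] proved NP-completeness for a single leader variable. The remaining question is which exponential bound holds.

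In this paper we replace the reverse convex constraint by a disjunction of linear inequalities, and bound their number in terms of $r$ and the number of equilibria of bimatrix games. This gives an exact algorithm whose worst-case bound for $r=o(n)$ is exponentially smaller than $\tau^n$. Conversely, we turn any nondegenerate bimatrix game into a family of two-level programs of bounded rank. These show that the base of our bound cannot be lowered for all fixed ranks at once. The statement is unconditional for the size of the disjunction, and rests on the strong exponential time hypothesis for arbitrary algorithms.

Several ingredients are borrowed. The description of equilibria by pairs of polytopes and the estimates of their number come from von Stengel [18] and Keiding [13]. Parametric linear programs were linked to games of rank one in [1]. The enumeration is a reverse search [3], which was applied to parametric programming in [12]. Our hard instances are a block version of deformed products [15, 2] and of the digit-extracting follower of [19], and Boolean variables are grouped as in [16]. To our knowledge, the bound in terms of the rank and the matching construction are new.

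Section 2 introduces the relevant quantities and states the results. Section 3 removes degeneracy and derives the disjunction, Section 4 bounds its size, and Section 5 gives the algorithm. The hard instances are built in Section 6, and Section 7 contains two small examples.

## 2. General Properties

Let $\varphi(x)$ be the optimal value of $\mathbf R(x)$. By [20, Theorem 1], $(\mathbf P)$ amounts to minimizing $c_1^Tx+d_1^Ty$ subject to

$$A_1x+B_1y\le g_1,\quad A_2x+B_2y\le g_2,\quad x,y\ge0,\tag{3}$$

$$d_2^Ty\le\varphi(x).\tag{4}$$

The number of linear pieces needed to express (4) is governed by two combinatorial quantities.

Let $U,V$ be real $a\times(a+b)$ matrices, $h\in R^{a+b}$ and $w\in R^a$, and let $J$ be a set of $a$ column indices.

- $J$ is a *strict dual basis* of $(U,h)$ if $U_J$ is nonsingular and, for some $\xi$, the vector $h-U^T\xi$ is zero on $J$ and positive outside $J$.
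- $J$ is a *strict primal basis* of $(V,w)$ if $V_J$ is nonsingular and $V_J^{-1}w>0$.

Let $E(a,b)$ be the maximum, over all $U,h,V,w$, of the number of sets $J$ with both properties. No relation between $U$ and $V$ is required, and $E(a,0)=E(0,b)=1$. For $a,b\ge1$ put

$$f(a,b)=\binom{b+\lfloor a/2\rfloor}{b}+\binom{b+\lceil a/2\rceil-1}{b}.\tag{5}$$

The upper bound theorem [17] says that an $a$-dimensional polytope with at most $a+b$ facets has at most $f(a,b)$ vertices, with equality for the polar of a cyclic polytope.

We call $(U,h)$ *regular* if $\Pi(h)=\{\xi:U^T\xi\le h\}$ is nonempty and bounded, and none of its points makes more than $a$ inequalities tight.

Suppose the last $a$ indices form a strict dual basis and a strict primal basis. Row operations, subtraction of a combination of the rows of $U$ from $h$, and positive scaling of columns then give

$$U=[H,\,-I],\quad h=(\mathbf 1,0),\qquad V=[G,\ I],\quad w=\mathbf 1,\tag{6}$$

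without changing the strict bases. The pairs $(U,h)$ and $(V,w)$ are normalized separately.

PROPOSITION 1. *For $a,b\ge1$, a pair $(U,h)$ has at most $f(a,b)$ strict dual bases. Some rational regular pair has exactly this many.*

*Proof.* If there is a strict dual basis, we may assume by (6) that $\Pi(h)=\{\xi\ge0:H^T\xi\le\mathbf 1\}$. Choose $\lambda>0$ such that $H'=H+\lambda\mathbf 1\mathbf 1^T$ has positive entries. The projective map $\xi\mapsto\xi/(1+\lambda\mathbf 1^T\xi)$ sends $\Pi(h)$ onto a relatively open part of the polytope $\{\xi\ge0:H'^T\xi\le\mathbf 1\}$ and preserves tight inequalities. It therefore sends vertices to distinct vertices, and the bound follows. For equality take the polar of a cyclic polytope or, if $a=1$, an interval with $b-1$ further inequalities that are never tight. □

A bimatrix game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. The next statement is essentially the polytope description of equilibria in [18].

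PROPOSITION 2. *For $a,b\ge1$, the maximal number of Nash equilibria of a nondegenerate $a\times b$ game is $E(a,b)-1$. The value $E(a,b)$ is attained by rational data with $(U,h)$ regular.*

*Proof.* Let $(G,H)$ be a nondegenerate game. After adding a constant we may assume that all payoffs are positive. Define $U,h,V,w$ by (6), and consider the vectors

$$(\eta,\ \mathbf 1-G\eta)\qquad\text{and}\qquad(\mathbf 1-H^T\xi,\ \xi)=h-U^T\xi .$$

Nondegeneracy says that, when they are nonnegative, the first has at least $a$ and the second at least $b$ positive entries. In particular $(U,h)$ is regular.

After scaling, the equilibria are the pairs $(\xi,\eta)\ne(0,0)$ for which these vectors are nonnegative with disjoint supports. The supports are then a set $J$ of size $a$ and its complement. Both points make the largest possible number of inequalities tight, so they are vertices of their polytopes. Hence $J$ is a common strict basis, and it determines the pair. The pair $(0,0)$ gives one more common basis.

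Conversely, take data with $E(a,b)$ common strict bases and bring them to the form (6). Strictness is an open condition, so we may perturb $(G,H)$ to a rational nondegenerate game. Each common basis other than the last $a$ indices gives nonzero $\xi,\eta$ for which the two vectors above are nonnegative with complementary supports. After normalization these form an equilibrium, and different bases give different supports. Applying the first part to this game proves the last assertion. □

Let $D(i,j)$ be the Delannoy number, which counts lattice paths from $(0,0)$ to $(i,j)$ with steps $(1,0),(0,1),(1,1)$. We use the standard facts [4]

$$D(i,j)=\sum_s2^s\binom is\binom js,\qquad D(i,i)^{1/i}\to(1+\sqrt2)^2 .$$

Part (ii) below is von Stengel's construction [18], written for rectangular games.

PROPOSITION 3. (i) *$E(a,b)=E(b,a)$ and $E(a+a',b+b')\ge E(a,b)E(a',b')$.*

(ii) *$E(2i,2j)\ge D(i,j)$ for $i,j\ge1$.*

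*Proof.* (i) For the symmetry, exchange the players in Proposition 2. For the inequality, use block diagonal matrices.

(ii) Encode a lattice path by writing $11$, $00$, $0110$ for the steps $(1,0),(0,1),(1,1)$. We get $D(i,j)$ distinct words of length $2i+2j$. The set $J$ of positions of the ones in such a word consists of $i$ disjoint *dominoes*, that is, pairs of consecutive indices. By Gale's evenness condition [21, Theorem 0.7], each $J$ is a facet of the cyclic polytope in $R^{2i}$. It is thus a strict dual basis of the pair describing the polar.

Put $\alpha_{2s-1}=2s$ and $\alpha_{2s}=2s-1$. Let column $l$ of $V$ be $(-1)^{l+1}(1,\alpha_l,\dots,\alpha_l^{2i-1})$, and let $w=(0,\dots,0,1)$. By Lagrange interpolation, the solution of $V_Jz=w$ is

$$z_l=(-1)^{l+1}\Big/\prod_{l'\in J,\ l'\ne l}(\alpha_l-\alpha_{l'}).$$

Order $J$ by increasing $\alpha_l$. No two dominoes meet the same pair $\{2s-1,2s\}$, so the dominoes follow one another without interleaving. Within each domino the even index comes first. The product is therefore positive for odd $l$ and negative for even $l$, and $z>0$. □

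For a positive integer $t$ define

$$\psi(t)=\lim_{j\to\infty}E(tj,j)^{1/j},\qquad\chi(t)=\lim_{j\to\infty}f(tj,j)^{1/j},\qquad\beta=\sqrt{\psi(1)}.$$

By Proposition 3(i) and Fekete's lemma, the first limit exists and equals the supremum. By Stirling's formula, $\chi(t)=(s+1)^{s+1}/s^s$ with $s=t/2$.

PROPOSITION 4. *We have $E(a,b)\le\beta^{a+b}$ and*

$$\sqrt{1+\sqrt2}\le\beta\le(27/4)^{1/4}<\tau,\tag{7}$$

$$\sqrt{e(2t-2)}\le\psi(t)\le\sqrt{e(2t+1)},\qquad et/2\le\chi(t)\le e(t/2+1).\tag{8}$$

*Proof.* By Proposition 3(i), $E(a,b)^2\le E(a+b,a+b)\le\beta^{2(a+b)}$. Proposition 3(ii) gives $\psi(1)\ge1+\sqrt2$, and Proposition 1 gives $\psi(1)\le\chi(1)=\sqrt{27/4}$. This proves (7). For $t\ge2$,

$$2^i\binom{ti}{i}\le D(ti,i)\le E(2ti,2i),$$

and for all $t$,

$$E(2ti,2i)\le f(2i,2ti)\le2\binom{(2t+1)i}{i}.$$

Now (8) follows from Stirling's formula and the inequalities $es\le(s+1)^{s+1}/s^s\le e(s+1)$ for $s>0$. □

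We can now state the main results.

THEOREM 1. *The feasible set of $(\mathbf P)$ is a union of $\nu$ polyhedra, each obtained by adding one linear inequality to* (3)*, where*

$$\nu\le\min\Big\{\binom nr E(m-r,q),\ \ f(m,q)\Big\}.\tag{9}$$

*These polyhedra can be generated, and $(\mathbf P)$ solved exactly, in time $\nu+1$ and polynomial space. The polynomials involved do not depend on $r$.*

The strong exponential time hypothesis (SETH) [11] asserts that for every $\epsilon>0$ there is an $\ell$ such that satisfiability of formulas with $N$ variables and clauses of length at most $\ell$ cannot be decided in time $O(2^{(1-\epsilon)N})$.

THEOREM 2. *Fix $a,b\ge1$ and consider instances with $m=ka$ and $q=kb$, $k=1,2,\dots$. Either restrict the rank to at most $a$ and put $F=E(a,b)$, or leave the rank unrestricted and put $F=f(a,b)$. In both cases the following hold.*

(i) *For every $k$ there is an instance whose feasible set is not a union of fewer than $F^k$ convex sets.*

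(ii) *Under SETH, no algorithm solves these instances in time $F^{(1-\epsilon)k}$ for a fixed $\epsilon>0$. This remains true if $B_1=0$ and $d_1=-d_2$.*

COROLLARY 1. *Let $t$ be a fixed positive integer.*

(a) *$(\mathbf P)$ can be solved in time $\binom nr\beta^{n-r}$, which is $(\beta+o(1))^n$ for $r=o(n)$. Under SETH, for every $0<\beta'<\beta$ there is an $r_0$ such that the instances of rank at most $r_0$ cannot be solved in time $\beta'^{\,n}$.*

(b) *Instances with $m=tq$ can be solved in time $\binom nr\psi(t)^q$. Under SETH the base $\psi(t)$ is optimal in the same sense.*

(c) *For unrestricted rank, $(\mathbf P)$ can be solved in time $\tau^n$, and in time $\chi(t)^q$ if $m=tq$. Under SETH neither base can be lowered.*

*Proof.* The upper bounds in (a) and (b) follow from (9), Proposition 4 and $E(m-r,q)\le E(m,q)$. For the lower bounds apply Theorem 2(ii) with $(a,b)=(j,j)$, respectively $(tj,j)$, and $j$ large.

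For (c), recall that $\sum_j\binom{n-j}{j}$ is a Fibonacci number between $\tau^{n-1}$ and $\tau^n$. By (5), $f(a,b)\le2\tau^{a+b}$, and for large $n$ some choice $a=2j\ge2$, $b=n-2j\ge1$ has $f(a,b)\ge\tau^{n-1}/n$. Also $f(tq,q)\le2\binom{q+\lfloor tq/2\rfloor}{q}\le2\chi(t)^q$. Now apply Theorems 1 and 2(ii) as before. □

NOTES

(i) By (7), low rank gives an exponential saving for the worst ratio $m/q$, though a small one. By (8), for large $t$ it lowers the base from about $et/2$ to about $\sqrt{2et}$. For $t=100$ the two bases are about $137$ and $23$.

(ii) We do not determine $\beta$. The bounds (7) are those of [18] and [13], and Corollary 1 shows that, under SETH, closing the gap for games and for two-level programs of bounded rank is the same problem. Nor do we determine the best base for a single given rank $r$. Under SETH it lies between $E(r,r)^{1/(2r)}$ and $\beta$.

## 3. Preliminary Transformations

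If (3) has no solution, $(\mathbf P)$ is infeasible. Otherwise let $(x^0,y^0)$ be a solution of polynomial size. If $\mathbf R(x^0)$ is unbounded, its dual is infeasible. The dual constraints do not involve $x$, so $(\mathbf P)$ is again infeasible. In these cases Theorem 1 holds with $\nu=0$, and we exclude them from now on.

With slack variables, $\mathbf R(x)$ becomes

$$\min\{c^Tz:\ Mz=g_2-A_2x,\ z\ge0\},\qquad M=[B_2,I],\quad c=(d_2,0).$$

For a basis $J$ of $M$ let $\pi_J$ solve $M_J^T\pi=c_J$, and put $\ell_J(x)=\pi_J^T(g_2-A_2x)$.

To remove degeneracy, let $v=(\sigma,\sigma^2,\dots,\sigma^n)$ with $\sigma>0$, and consider

$$\mathbf R^\sigma(x)\qquad\min\{(c+v)^Tz:\ Mz=g_2+Mv-A_2x,\ z\ge0\}.$$

If $z$ is feasible for $\mathbf R(x)$, then $z+v$ is feasible for $\mathbf R^\sigma(x)$. Dual feasible points of $\mathbf R(x)$ remain dual feasible. Hence $\mathbf R^\sigma(x)$ has an optimal basis whenever $\mathbf R(x)$ is feasible.

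Write $z^J(x)$ for the basic solution of $\mathbf R^\sigma(x)$ belonging to $J$. Let $\mathcal B$ be the set of bases $J$ that are dual feasible for $c+v$ and satisfy $z^J(x)\ge0$ for some $x\in R^p$.

Fix a rational $(m-r)\times m$ matrix $W$ of polynomial size whose kernel is the column space of $A_2$. A vector $z$ satisfies the equations of $\mathbf R^\sigma(x)$ for some $x$ exactly when $WMz=W(g_2+Mv)$. For a basis $J$ the matrix $WM_J$ has full row rank. Consequently, $z^J(x)\ge0$ for some $x$ if and only if $J$ contains a set $K$ of size $m-r$ with $WM_K$ nonsingular and

$$(WM_K)^{-1}W(g_2+Mv)\ge0.\tag{10}$$

For $r=m$ this condition is vacuous.

PROPOSITION 5. *One can compute in polynomial time a rational $\sigma_0>0$ such that each of the following quantities is nonzero and of constant sign for $0<\sigma\le\sigma_0$:*

(a) *the reduced costs of the nonbasic variables in $\mathbf R^\sigma$, for every basis;*

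(b) *the entries $z_j^J(x^0)$, $j\in J$, for every basis $J$;*

(c) *the entries of the vector in* (10)*, for every $K$ with $WM_K$ nonsingular.*

*In particular, $\mathcal B$ is the same for all $\sigma\in(0,\sigma_0]$.*

*Proof.* Each quantity belongs to an index $j$ and is a polynomial in $\sigma$ of degree at most $n$, in which $\sigma^j$ has coefficient $1$. By Cramer's rule the sizes of the coefficients are bounded by one polynomial in $L$. Cauchy's bound then shows that all nonzero roots exceed $2^{-\mathrm{poly}(L)}$ in modulus. Membership in $\mathcal B$ depends only on the signs in (a) and (c). □

We fix $\sigma=\sigma_0$ and put $\nu=|\mathcal B|$.

PROPOSITION 6. *A point satisfying* (3) *satisfies* (4) *if and only if $d_2^Ty\le\ell_J(x)$ for some $J\in\mathcal B$.*

*Proof.* Letting $\sigma\to0$, we see that every $J\in\mathcal B$ is dual feasible for $c$. Hence $\ell_J\le\varphi$. If $(x,y)$ satisfies (3), then for each $\sigma\le\sigma_0$ some $J\in\mathcal B$ is optimal for $\mathbf R^\sigma(x)$. One $J$ serves for a sequence $\sigma\to0$. It is then optimal for $\mathbf R(x)$, so $\ell_J(x)=\varphi(x)$. □

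## 4. Counting the Bases

The members of $\mathcal B$ are vertices of the dual polyhedron. By (10) they are also, up to $r$ indices, vertices of a primal polyhedron. Fixing those $r$ indices leads to the situation measured by $E$.

PROPOSITION 7. *The number $\nu$ satisfies* (9).

*Proof.* By Proposition 5(a), every $J\in\mathcal B$ is a strict dual basis of $(M,c+v)$. Thus $\nu\le f(m,q)$ by Proposition 1.

For each $J\in\mathcal B$ choose a set $K\subset J$ satisfying (10), and let $S=J\setminus K$, so that $|S|=r$. It suffices to show that a given $S$ arises from at most $E(m-r,q)$ bases $J$. Fix an $S$ that arises, and let $\bar S$ be its complement, of size $(m-r)+q$.

By Proposition 5(c), each corresponding $K$ is a strict primal basis of

$$V=WM_{\bar S},\qquad w=W(g_2+Mv).$$

The matrix $M_S$ has rank $r$. Choose an $(m-r)\times m$ matrix $W'$ whose kernel is the column space of $M_S$, and a vector $\pi'$ with $M_S^T\pi'=(c+v)_S$. Put

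$$U=W'M_{\bar S},\qquad h=(c+v-M^T\pi')_{\bar S}.$$

Since $M_{S\cup K}$ is nonsingular, so is $U_K$. Let $\pi$ be the dual solution of $\mathbf R^\sigma$ belonging to $J=S\cup K$. Then $M_S^T(\pi-\pi')=0$, so $\pi-\pi'=W'^T\xi$ for some $\xi$. Therefore

$$h-U^T\xi=(c+v-M^T\pi)_{\bar S},$$

which is zero on $K$ and positive on $\bar S\setminus K$. Thus $K$ is also a strict dual basis of $(U,h)$. The data $U,h,V,w$ depend only on $S$, so there are at most $E(m-r,q)$ such sets $K$. □

## 5. Algorithm for Solving (P)

It remains to list $\mathcal B$ without visiting the other dual feasible bases, which may be far more numerous. By Proposition 5(a) and (b), $\mathbf R^\sigma(x^0)$ has a unique optimal basis $J^0$.

For $J\in\mathcal B\setminus\{J^0\}$, let $j$ be the least index in $J$ such that $z_j^J(x^0)<0$ and

$$z^J(\bar x)\ge0,\quad z_j^J(\bar x)=0\qquad\text{for some }\bar x\in R^p.\tag{11}$$

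The *parent* of $J$ is the basis obtained by a dual simplex pivot for $\mathbf R^\sigma(x^0)$ in which $j$ leaves.

PROPOSITION 8. *The parent is well defined and belongs to $\mathcal B$. The parent relation makes $\mathcal B$ a tree with root $J^0$.*

*Proof.* Since $J\ne J^0$, the vector $z^J(x^0)$ has a negative entry. Move along a segment from a point with $z^J(x)\ge0$ to $x^0$, and let $\bar x$ be the last point at which $z^J\ge0$. An entry that turns negative there stays negative up to $x^0$. Hence $j$ exists.

An entering variable exists because $\mathbf R^\sigma(x^0)$ is feasible. By Proposition 5(a) it is unique, and the pivot strictly increases the dual objective value at $x^0$. The new basis is dual feasible and contains $J\setminus\{j\}$. By (11) it therefore has the same nonnegative basic solution at $\bar x$, and so it belongs to $\mathcal B$. The strict increase excludes cycles, so repeated passage to the parent ends at $J^0$. □

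ALGORITHM

*Initialization.* Compute $x^0$, $\sigma_0$ and $J^0$, or stop if Section 3 shows that $(\mathbf P)$ is infeasible. Set $J=J^0$.

*Step 1.* Minimize $c_1^Tx+d_1^Ty$ subject to (3) and $d_2^Ty\le\ell_J(x)$. If this program is unbounded, so is $(\mathbf P)$; stop. Otherwise keep the best solution found so far.

*Step 2.* Scan, in a fixed order, the $mq$ sets obtained from $J$ by exchanging one index. On meeting a set $J'\in\mathcal B\setminus\{J^0\}$ whose parent is $J$, put $J\leftarrow J'$ and go to Step 1.

*Step 3.* When the scan is exhausted and $J\ne J^0$, return to the parent of $J$ and resume its scan just after $J$. When it is exhausted and $J=J^0$, stop. The best solution found is optimal, and if none was found, $(\mathbf P)$ is infeasible.

*Proof of Theorem 1.* Propositions 6 and 7 give the decomposition and the bound (9). By Proposition 8 the algorithm executes Step 1 once for each $J\in\mathcal B$, unless it detects unboundedness earlier. Testing membership in $\mathcal B$ and computing a parent take at most $m+1$ linear programs of polynomial size. The work per member of $\mathcal B$ is therefore polynomial. No list of visited bases is stored. □

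## 6. Construction of the Hard Instances

Fix $a$, $b$ and $F$ as in Theorem 2. Note that $F\ge E(1,1)=2$. We build a follower with $k$ blocks $z^1,\dots,z^k\in R^{a+b}$, each of which selects one of $F$ bases.

For bounded rank the leader can steer only the first block, so each block must pass control to the next. This is where both halves of a game are used. The pair $(U,h)$ lets a block select a basis, and the pair $(V,w)$ lets it produce any small output, whichever basis it has selected.

PROPOSITION 9. *There are a family $\mathcal J$ of $F$ sets of size $a$ and a rational $\delta>0$ with the following property. For each $k$ one can construct, in time polynomial in $k$, a linear program in $z=(z^1,\dots,z^k)\ge0$ with $ka$ independent equations, whose right-hand side is affine in a parameter $u$, such that:*

(a) *for every $u$ there is an optimal solution, and every optimal solution has at most $a$ positive entries in each block;*

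(b) *for every $(J_1,\dots,J_k)\in\mathcal J^k$ there are a $u$ and an optimal solution in which each $z^i$ has support $J_i$ and all positive entries are at least $\delta$.*

*For $F=E(a,b)$ we can take $u\in R^a$, and for $F=f(a,b)$ we can take $u\in R^{ka}$.*

*Proof.* Let $F=f(a,b)$. Take $(U,h)$ from Proposition 1, and let $\mathcal J$ consist of its strict dual bases. Minimize $\sum_ih^Tz^i$ subject to $Uz^i=u^i$ and $z^i\ge0$. The dual feasible set is $\Pi(h)^k$, so (a) follows from regularity and complementary slackness. For (b), let $z^i$ be the incidence vector of $J_i$, and put $u^i=Uz^i$ and $\delta=1$.

Now let $F=E(a,b)$. Take rational $U,h,V,w$ from Proposition 2, with $(U,h)$ regular, and let $\mathcal J$ be the family of common strict bases. All norms below are maximum norms. We choose several constants, none of which depends on $k$.

Let $2\delta$ be the least entry of the vectors $V_J^{-1}w$, $J\in\mathcal J$, and put

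$$Z_J=\{z:\ z_j=0\ (j\notin J),\ \ \|z_J-V_J^{-1}w\|\le\delta\}.$$

Choose a rational $\theta>0$ such that

$$\|\theta V_J^{-1}Uz\|\le\delta\qquad\text{for all }J,J'\in\mathcal J,\ z\in Z_{J'}.\tag{12}$$

Next choose $\kappa>0$ such that, whenever $\|h'-h\|\le\kappa$, the pair $(U,h')$ is regular and all members of $\mathcal J$ are strict dual bases of it. This is possible for the following reasons. Strictness is an open condition. All the sets $\Pi(h')$ lie in the bounded set $\Pi(h+\kappa\mathbf 1)$. Finally, points with $a+1$ tight inequalities for $h'\to h$ would accumulate at such a point of $\Pi(h)$.

Let $\Xi$ bound the norm on $\Pi(h+\kappa\mathbf 1)$, and choose a rational $\rho>0$ with

$$(\rho/\theta)\|V^T\xi\|\le\kappa\qquad\text{whenever }\|\xi\|\le\Xi.\tag{13}$$

The linear program is

$$\min\sum_{i=1}^k\rho^ih^Tz^i\quad\text{s.t.}\quad\theta Uz^1=u,\quad\theta Uz^{i+1}=Vz^i-w\ \ (1\le i<k),\quad z\ge0.\tag{14}$$

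Its matrix is block triangular with diagonal blocks $\theta U$, so the equations are independent. Write the multipliers of the $i$-th group of equations as $\rho^i\xi^i/\theta$. The dual constraints are then

$$\xi^i\in\Pi(h^i),\qquad h^i=h+(\rho/\theta)V^T\xi^{i+1}\qquad(i=1,\dots,k),\tag{15}$$

where $\xi^{k+1}=0$. By (13) and backward induction, every solution of (15) has $\|h^i-h\|\le\kappa$ and $\|\xi^i\|\le\Xi$. It therefore makes at most $a$ inequalities tight in each block.

Given $(J_1,\dots,J_k)\in\mathcal J^k$, the same induction lets us choose $\xi^k,\dots,\xi^1$ in turn so that $\xi^i$ is the vertex of $\Pi(h^i)$ with tight set $J_i$. In particular, the dual feasible set is nonempty and bounded. Duality and complementary slackness now give (a).

For (b), take any $z^k\in Z_{J_k}$. For $i=k-1,\dots,1$, let $z^i$ vanish outside $J_i$ and put

$$z^i_{J_i}=V_{J_i}^{-1}(w+\theta Uz^{i+1}).$$

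By (12), $z^i\in Z_{J_i}$, so its entries on $J_i$ are at least $\delta$. With $u=\theta Uz^1$ this point is feasible for (14). It is complementary to the dual solution just constructed, and hence optimal. □

To bring these programs to the form (2), solve the equations for a set of $ka$ basic variables and call the other $kb$ variables $y$. Write $u=x'-x''$ with $x',x''\ge0$. Then $m=ka$, $q=kb$ and $\operatorname{rank}A_2\le\dim u$. The vector $z$ is an affine function of $(x,y)$, and the objective equals $d_2^Ty$ plus a term depending only on $u$.

*Proof of Theorem 2.* (i) Impose no leader constraints other than $x\ge0$. Proposition 9(b) gives $F^k$ feasible points. The midpoint of any two of them has more than $a$ positive entries in some block, so it is infeasible by Proposition 9(a). No convex subset of the feasible set contains two of these points.

(ii) Suppose that an algorithm runs in time $F^{(1-\epsilon)k}$, with $0<\epsilon<1$. Choose an integer $\gamma$ such that $s=\lfloor\gamma\log_2F\rfloor\ge2/\epsilon$, and fix a surjection $\mathcal J^\gamma\to\{0,1\}^s$.

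Consider a formula with $N$ variables and clauses of length at most $\ell$. Split the variables into groups of at most $s$, and assign $\gamma$ blocks to each group, so that $k=\gamma\lceil N/s\rceil$. Every sequence in $\mathcal J^k$ now encodes a truth assignment, and every assignment is encoded.

The follower solves the program of Proposition 9. The leader chooses $u$, together with a vector $\tilde z\ge0$ that satisfies the follower's equations for this $u$. For a set $I$ of blocks and index sets $X_i$ of size $a$, $i\in I$, consider the inequality

$$\sum_{i\in I}\ \sum_{j\notin X_i}\tilde z^i_j\ge\delta.\tag{16}$$

The leader is subject to (16) in two cases:

1. $I$ is a single block and $X_i\notin\mathcal J$.
2. $I$ consists of the blocks of the groups met by some clause, and $(X_i)_{i\in I}\in\mathcal J^I$ encodes values that falsify this clause.

There are at most $2^{a+b}$ inequalities per block and $F^{\gamma\ell}$ per clause, so the instance has polynomial size for fixed $\ell$.

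The leader minimizes the follower's cost at $\tilde z$ minus the follower's cost at the actual response $z$. This difference is $d_2^T(\tilde y-y)$, where $\tilde y$ is the part of $\tilde z$ corresponding to $y$. Thus $B_1=0$ and $d_1=-d_2$. The variables $\tilde z$ do not enter the follower's problem, so the rank is unchanged. The objective is nonnegative, and it is zero exactly when $\tilde z$ is optimal for the follower.

Suppose the formula is satisfiable. Encode a satisfying assignment by $(J_1,\dots,J_k)$, and take $u$ and $\tilde z$ from Proposition 9(b). In each imposed inequality some $X_i$ differs from $J_i$. These sets have the same size, so $J_i$ has an element outside $X_i$, and (16) holds. The value zero is attained.

Conversely, suppose the value zero is attained. By Proposition 9(a), the support of each $\tilde z^i$ lies in some set $J_i$ of size $a$. The inequalities of the first kind force $J_i\in\mathcal J$. Those of the second kind show that $(J_1,\dots,J_k)$ encodes an assignment that falsifies no clause.

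Since $F^\gamma<2^{s+1}$ and $1/s\le\epsilon/2$, satisfiability is decided, up to a polynomial factor, in time

$$F^{(1-\epsilon)k}\le2^{(1-\epsilon)(s+1)(N/s+1)}=O\big(2^{(1-\epsilon/2)N}\big).$$

The exponent does not depend on $\ell$, which contradicts SETH. □

## 7. Illustrative Examples

We first apply the algorithm to the problem from [5] that is treated in [20]. The leader minimizes $-2x_1+x_2+0.5y_1$ subject to $x_1+x_2\le2$ and $x\ge0$. The follower solves

$$\min\{-4y_1+y_2:\ -2x_1+y_1-y_2\le-2.5,\ \ x_1-3x_2+y_2\le2,\ \ y\ge0\}.$$

The dual constraints are $\pi\le0$, $\pi_1\le-4$ and $\pi_2-\pi_1\le1$, and the only vertex is $\pi=(-4,-3)$. Hence $\nu=1$, and (4) becomes

$$-4y_1+y_2\le4-5x_1-9x_2 .$$

This forces both constraints of the follower to be tight, so the leader's objective equals $-1.5x_1+2.5x_2-0.25$. One execution of Step 1 gives the exact solution $x=(2,0)$, $y=(1.5,0)$, with value $-3.25$, in agreement with [20].

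For the smallest instance of (14), take $a=b=1$ and

$$U=(1,-1),\quad h=(1,1),\quad V=(1,1),\quad w=1.$$

We may choose $\delta=\kappa=1/2$, $\theta=1/3$, $\Xi=3/2$ and $\rho=1/9$. At the follower's optimum the numbers $t_i=z^i_1-z^i_2$ satisfy

$$t_1=3u,\qquad t_{i+1}=3(|t_i|-1),$$

and their signs run through all $2^k$ patterns as $u$ varies. This is a follower of Klee–Minty type, with rank one and base $\sqrt2$. Larger games give larger bases. With $a=b=8$ we have $E(8,8)\ge D(4,4)=321>2^8$, so rank eight already forces a base of at least $321^{1/16}>1.434$. As the rank grows, the bases $E(r,r)^{1/(2r)}$ obtained in this way tend to $\beta$.

## References

1. Adsul, B., J. Garg, R. Mehta, M. Sohoni, and B. von Stengel (2021), Fast Algorithms for Rank-1 Bimatrix Games, *Operations Research* **69**, 613–631.
2. Amenta, N. and G. M. Ziegler (1999), Deformed Products and Maximal Shadows of Polytopes, *Contemporary Mathematics* **223**, 57–90.
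3. Avis, D. and K. Fukuda (1996), Reverse Search for Enumeration, *Discrete Applied Mathematics* **65**, 21–46.
4. Banderier, C. and S. Schwer (2005), Why Delannoy Numbers?, *Journal of Statistical Planning and Inference* **135**, 40–54.
5. Bard, J. F. and J. E. Falk (1982), An Explicit Solution to the Multi-Level Programming Problem, *Computers & Operations Research* **9**, 77–100.
6. Buchheim, C. and L. T. Duer (2026), Parameterized Complexity of Bilevel Linear Optimization, arXiv:2612.28938.
7. Candler, W. and R. Townsley (1982), A Linear Two-Level Programming Problem, *Computers & Operations Research* **9**, 59–76.
8. Deng, X. (1998), Complexity Issues in Bilevel Linear Programming, in *Multilevel Optimization: Algorithms and Applications*, Kluwer, 149–164.
9. Faísca, N. P., V. Dua, B. Rustem, P. M. Saraiva, and E. N. Pistikopoulos (2007), Parametric Global Optimisation for Bilevel Programming, *Journal of Global Optimization* **38**, 609–623.
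10. Hansen, P., B. Jaumard, and G. Savard (1992), New Branch-and-Bound Rules for Linear Bilevel Programming, *SIAM Journal on Scientific and Statistical Computing* **13**, 1194–1217.
11. Impagliazzo, R. and R. Paturi (2001), On the Complexity of $k$-SAT, *Journal of Computer and System Sciences* **62**, 367–375.
12. Jones, C. N. and J. M. Maciejowski (2006), Reverse Search for Parametric Linear Programming, *Proceedings of the 45th IEEE Conference on Decision and Control*.
13. Keiding, H. (1997), On the Maximal Number of Nash Equilibria in an $n\times n$ Bimatrix Game, *Games and Economic Behavior* **21**, 148–160.
14. Ketkov, S. S. and O. A. Prokopyev (2025), On the Complexity of Bilevel Linear and Quadratic Programs in Fixed Dimensions, preprint.
15. Klee, V. and G. J. Minty (1972), How Good Is the Simplex Algorithm?, in *Inequalities III*, Academic Press, 159–175.
16. Lokshtanov, D., D. Marx, and S. Saurabh (2018), Known Algorithms on Graphs of Bounded Treewidth Are Probably Optimal, *ACM Transactions on Algorithms* **14**(2), Article 13.
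17. McMullen, P. (1970), The Maximum Numbers of Faces of a Convex Polytope, *Mathematika* **17**, 179–184.
18. von Stengel, B. (1999), New Maximal Numbers of Equilibria in Bimatrix Games, *Discrete & Computational Geometry* **21**, 557–568.
19. Sugishita, N. and M. Carvalho (2025), Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable, arXiv:2510.21126.
20. Tuy, H., A. Migdalas, and P. Värbrand (1993), A Global Optimization Approach for the Linear Two-Level Program, *Journal of Global Optimization* **3**, 1–23.
21. Ziegler, G. M. (1995), *Lectures on Polytopes*, Springer, New York.
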